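\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sharp complexity limits to nonparametric estimation for ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi showed that no countable class of estimators can estimate every zero-entropy binary ergodic process with prescribed accuracy from one sample. We find the exact complexity at which this failure begins. Let \(p(n)\) be the number of strings of length \(n\) with positive probability, and let \(c=\limsup p(n)/n\). If \(c<2\), frequencies converge at a polynomial rate. From \(c=2\) on there may be no computable rate, but for \(c<3\) there is always a computable estimator that reaches every prescribed accuracy and never errs. At \(c=3\), every countable class of estimators fails on some exchange of four intervals. For uniquely ergodic processes the limit is linear growth of \(p\). These limits to estimation are unchanged when the sample is observed through a binary symmetric channel with unknown crossover probability.
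\end{abstract}
\begin{IEEEkeywords}
ergodic process, nonparametric estimation, word complexity, interval exchange, computable function.
\end{IEEEkeywords}

\section{Introduction}
Let \(P\) be the distribution of a stationary ergodic process \(X_1,X_2,\ldots\) with values in \(\{0,1\}\). We ask when a single sample allows one to compute \(P\) with any prescribed accuracy, in the sense of Takahashi \cite{tak-a,tak-b}.

Write \(S\) for the nonempty finite binary strings, \(\Omega\) for the infinite ones, and \(y_i^j\) for \(y_i\cdots y_j\). The cylinder of \(x\in S\) is \(\Delta(x)\), and \(P(x)=P(\Delta(x))\). Let \(\fr(x|y)\) be the number of occurrences of \(x\) in \(y\), divided by the length \(|y|\). A function \(r\) is a \emph{convergence rate} for \(P\) if, for all \(x,k,n\),
\begin{equation}\label{rate}
\begin{gathered}
P\bigl(|P(x)-\fr(x|X_1^n)|\geq 1/k\bigr)<r(n,k,x),\\
\lim_n r(n,k,x)=0.
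\end{gathered}
\end{equation}

An \emph{estimator} is a partial function \(f:S\times\Nb\times S\to\Qb\) such that a value \(f(x,k,y)\), once defined, is kept on all extensions of \(y\). We denote this value by \(f(x,k,\omega)\) when \(\omega\in\Delta(y)\). It is an answer given at a stopping time. Put
\begin{align*}
E(f,P):=\{\omega\mid\ &\forall x,k\ f(x,k,\omega)\text{ is defined and}\\
&|P(x)-f(x,k,\omega)|<1/k\}.
\end{align*}
Then \(f\) \emph{estimates} \(P\) if \(P(E(f,P))>0\). The process is \emph{effectively estimated} if some partial computable \(f\) estimates it.

A computable convergence rate gives effective estimation. Takahashi proved that the converse is false. He also proved that every countable set of estimators fails on some process. His examples have zero entropy and are built for the purpose by cutting and stacking. They leave two questions open. Is there a natural hypothesis that gives no rate but still guarantees estimation? And how simple can a process be if it cannot be estimated?

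We answer both questions in terms of word complexity. Let
\begin{gather*}
L:=\{x\in S\mid P(x)>0\},\qquad L_n:=L\cap\{0,1\}^n,\\
p(n):=|L_n|,\qquad c(P):=\limsup_n p(n)/n.
\end{gather*}
The support \(\Omega_P\) consists of the sequences whose substrings all lie in \(L\). We call \(P\) \emph{uniquely ergodic} if it is the only stationary measure on \(\Omega_P\), \emph{minimal} if every \(x\in L\) occurs in every \(\omega\in\Omega_P\), and \emph{periodic} if \(\Omega_P\) is finite.

\begin{theorem}\label{th-pos}
Let \(P\) be ergodic.

(i) If \(c(P)<2\), there are \(C,\gamma>0\) such that
\[
|P(x)-\fr(x|\omega_1^n)|\leq C(|x|/n)^\gamma
\]
for all \(x,n\) and \(\omega\in\Omega_P\). In particular \(P\) has a computable convergence rate.

(ii) If \(c(P)<3\), then \(P\) is effectively estimated.

(iii) If \(c(P)<\infty\) and \(P\) is uniquely ergodic, then \(P\) is effectively estimated.

In (ii) and (iii) one can take \(P(E(f,P))=1\).
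\end{theorem}

Each of the three bounds is sharp, even against noncomputable procedures.

\begin{theorem}\label{th-neg}
(i) For every countable set of functions, there is an ergodic \(P\) with \(p(n)\leq 2n\) for which none of them is a convergence rate.

(ii) For every countable set \(F\) of estimators, there is a minimal ergodic \(P\) with \(p(n)\leq 3n+1\) that no \(f\in F\) estimates. It records the visits to one interval under an exchange of four intervals that is ergodic for Lebesgue measure.

(iii) For every countable set \(F\) of estimators and every \(g:\Nb\to\Nb\) with \(g(n)/n\to\infty\), there is a minimal, uniquely ergodic \(P\) with \(p(n)=o(g(n))\) that no \(f\in F\) estimates.
\end{theorem}

The estimator behind Theorem~\ref{th-pos} is explicit. It looks only at which strings have occurred, and not at how often. It derives error bounds from an upper bound on the number of strings not yet seen. The general statement is as follows.

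\begin{theorem}\label{th-est}
For each \(b:\Nb\to\Nb\) there is an estimator \(f_b\), computable from \(b\), such that the following holds for every ergodic \(P\) with \(p\leq b\).

(i) If \(\omega\in\Omega_P\) and \(f_b(x,k,\omega)\) is defined, then \(|P(x)-f_b(x,k,\omega)|<1/k\).

(ii) If \(P\) is uniquely ergodic and
\begin{equation}\label{gap}
\liminf_n\,(b(n)-p(n))/n<2,
\end{equation}
then \(P(E(f_b,P))=1\).
\end{theorem}

If \(\limsup b(n)/n<3\), the hypotheses of (ii) hold for every nonperiodic ergodic \(P\) with \(p\leq b\), by Lemmas~\ref{lem-fresh} and~\ref{lem-ue} below. So one estimator serves this whole class. Theorems~\ref{th-neg} and~\ref{th-est} also give a dichotomy for arbitrary growth bounds.

\begin{corollary}\label{cor}
Let \(g:\Nb\to\Nb\). Some countable set of estimators estimates all uniquely ergodic \(P\) with \(p(n)=O(g(n))\) if and only if \(\liminf_n g(n)/n<\infty\).
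\end{corollary}

For example, let \(P\) record the visits to one interval under an ergodic exchange of \(d\) intervals. Then \(p(n)\leq(d-1)n+1\). Hence \(P\) is effectively estimated if \(d\leq3\), whatever the lengths are, and this is false for \(d=4\). For every \(d\) it is effectively estimated when the exchange is uniquely ergodic. For an irreducible permutation, this holds for almost all lengths \cite{masur,veech}.

The limits to estimation persist under noise. For \(0\leq\epsilon<1/2\), let \(P^\epsilon\) be the process obtained by flipping each symbol independently with probability \(\epsilon\). It is ergodic, and for \(\epsilon>0\) it has positive entropy and full support.

\begin{theorem}\label{th-noise}
Let \(0\leq\epsilon<1/2\), not necessarily computable.

(i) Under the hypothesis of Theorem~\ref{th-pos}~(ii) or (iii), \(P^\epsilon\) is effectively estimated.

(ii) In Theorem~\ref{th-neg}~(ii) and (iii), \(P\) can be chosen so that no \(f\in F\) estimates \(P^\epsilon\).
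\end{theorem}

\begin{remark}
The constant 3 is known from the theory of unique ergodicity. Boshernitzan \cite{bosh} proved that a minimal subshift with \(\limsup p(n)/n<3\) is uniquely ergodic. Keane \cite{keane} found minimal exchanges of four intervals that are not, and we use his construction for Theorem~\ref{th-neg}~(ii). Cyr and Kra \cite{cyr-kra} bounded the number of nonatomic ergodic measures without assuming minimality; see also \cite{dop}. We must also exclude periodic orbits from the support, so Lemma~\ref{lem-ue} proves the version of Boshernitzan's theorem that we need.
\end{remark}

\begin{remark}
Unique ergodicity does not by itself give estimation. The measure of a uniquely ergodic subshift can be computed from a list of its forbidden strings, by the compactness argument of Galatolo, Hoyrup and Rojas \cite{ghr}. A sample lists only the allowed strings. Theorem~\ref{th-neg}~(iii) shows that this difference matters at any superlinear growth.
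\end{remark}

\begin{remark}
Our bounds are sharp for classes, and are not necessary conditions on an individual process. Independent processes are effectively estimated \cite{leeuw}, and so are the processes in \cite[Theorem~2]{tak-a}, which are not uniquely ergodic. Related noncomputability results are due to V'yugin \cite{vyugin} for convergence rates, Hoyrup \cite{hoyrup} for ergodic components, and Rojas and Yampolsky \cite{ry} for the logistic family.
\end{remark}

\section{Counting crossings}
Let \(\psi\) be a real function on \(\{0,1\}^n\). Write \(\osc\psi\) for the difference between its maximum and minimum on \(L_n\). For \(|w|=n+1\) put \(w':=w_1^n\) and \(w'':=w_2^{n+1}\). For a set \(W\) of such strings, write \(\osc_W\psi\) for the difference between the maximum and minimum of \(\psi\) on \(\{w',w''\mid w\in W\}\). We put \(\osc_\emptyset\psi=0\).

For \(\phi\) on \(\{0,1\}^m\) and \(n\geq m\), define
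\[
A_n\phi(u):=\frac1{n-m+1}\sum_{i=1}^{n-m+1}\phi(u_i^{i+m-1}),\quad |u|=n.
\]
The functions \(\phi\) and \(A_n\phi\) have the same mean under any stationary measure. We use the standard fact that \(P\) is uniquely ergodic if and only if \(\osc A_n\phi\to0\) for every such \(\phi\).

All our positive results come from the next inequality.

\begin{lemma}\label{lem-cross}
If \(P\) is ergodic and \(W\subseteq L_{n+1}\), then
\begin{equation}\label{cross}
\osc A_n\phi\leq\osc_W A_n\phi+\frac{p(n+1)-|W|}{2(n-m+1)}\,\osc\phi .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put \(\psi=A_n\phi\). For \(w\in L_{n+1}\), the sums defining \(\psi(w')\) and \(\psi(w'')\) differ in one term. Hence
\begin{equation}\label{step}
|\psi(w')-\psi(w'')|\leq\frac{\osc\phi}{n-m+1}.
\end{equation}
Let \(u,v\in L_n\) minimize and maximize \(\psi\), and let \(t\in(\psi(u),\psi(v))\) not be a value of \(\psi\). Almost every sample lies in \(\Omega_P\) and contains \(u\) and \(v\) infinitely often. Slide a window of length \(n\) along such a sample from \(u\) to \(v\), and then on to \(u\). This gives two distinct \(w,\tilde w\in L_{n+1}\) with
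\[
\psi(w')<t<\psi(w''),\qquad\psi(\tilde w')>t>\psi(\tilde w'').
\]
Unless \(t\) lies in a fixed interval of length \(\osc_W\psi\), neither string is in \(W\). Integrating over \(t\), we get
\[
2(\osc\psi-\osc_W\psi)\leq\sum_{w\in L_{n+1}\setminus W}|\psi(w')-\psi(w'')|.
\]
Now apply (\ref{step}).
\end{IEEEproof}

The next lemma is due to Bugeaud and Kim \cite{bk}. We include a proof.

\begin{lemma}\label{lem-fresh}
If \(\omega\) is not eventually periodic, then for infinitely many \(n\) the strings \(\omega_i^{i+n-1}\), \(1\leq i\leq n\), are distinct.
\end{lemma}
\begin{IEEEproof}
Let \(j(n)\) be the least \(j\) with \(\omega_j^{j+n-1}=\omega_i^{i+n-1}\) for some \(i<j\). This function is nondecreasing. It is unbounded, since otherwise one pair \((i,j)\) would serve for infinitely many \(n\), and \(\omega\) would be eventually periodic.

Take any of the infinitely many \(n\) with \(j:=j(n)<J:=j(n+1)\). There are \(1\leq d<j\) and \(1\leq e<J\) such that
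\begin{align*}
\omega_s&=\omega_{s-d}\quad(j\leq s\leq j+n-1),\\
\omega_s&=\omega_{s-e}\quad(J\leq s\leq J+n).
\end{align*}
For \(t=j+n\) we have \(\omega_t\neq\omega_{t-d}\), because \(j<J\). Suppose \(J\leq n+1\). Then \(t\) and \(t-d\) lie in the second range, and \(t-e\) lies in the first. So
\[
\omega_t=\omega_{t-e}=\omega_{t-e-d}=\omega_{t-d},
\]
a contradiction. Thus \(j(n+1)>n+1\), which is the claim for the length \(n+1\).
\end{IEEEproof}

\begin{lemma}\label{lem-ue}
An ergodic \(P\) with \(c(P)<3\) is uniquely ergodic.
\end{lemma}
\begin{IEEEproof}
The periodic case is clear, so assume that \(P\) has no atoms. If \(P\) is not uniquely ergodic, then \(\Omega_P\) carries an ergodic \(Q\neq P\), and \(P\) and \(Q\) are mutually singular. Given \(\eta>0\), there are therefore \(m\) and \(\phi:\{0,1\}^m\to\{0,1\}\) with mean above \(1-\eta\) under \(P\) and below \(\eta\) under \(Q\). Hence \(\osc A_n\phi\geq1-2\eta\) for all \(n\geq m\).

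Choose \(\omega\in\Omega_P\), not eventually periodic, along which the averages of \(\phi\) converge. Let
\[
W=\{\omega_i^{i+n}\mid1\leq i\leq n+1\}.
\]
For \(w\in W\), the values \(A_n\phi(w')\) and \(A_n\phi(w'')\) are differences of two partial sums of \(\phi\) along \(\omega\), each with at most \(2n+1\) terms, divided by \(n-m+1\). So they tend to the limit of the averages, uniformly in \(w\), and \(\osc_WA_n\phi\to0\).

By Lemma~\ref{lem-fresh}, \(|W|=n+1\) for infinitely many \(n\). Along these \(n\), (\ref{cross}) gives \(1-2\eta\leq(c(P)-1)/2\). As \(\eta\) is arbitrary, \(c(P)\geq3\).
\end{IEEEproof}

\section{Proofs of Theorems \ref{th-pos} and \ref{th-est}}
\subsection{Proof of Theorem \ref{th-est}}\label{sec-est}
We describe an algorithm that receives \(x\), \(k\), and an enumeration of strings. Let \(V\) be the finite set received so far. A \emph{chain} is a sequence \(|x|=n_0<n_1<\cdots<n_j\), \(j\geq1\), such that
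\[
W_i:=V\cap\{0,1\}^{n_i+1}\neq\emptyset\quad(1\leq i\leq j).
\]
For each \(V\) there are finitely many chains. Given a chain, let \(\phi_0\) be the indicator of \(x\), let \(\phi_i:=A_{n_i}\phi_{i-1}\), and compute the rational numbers \(D_0:=1\) and
\begin{equation}\label{recursion}
D_i:=\osc_{W_i}\phi_i+\frac{b(n_i+1)-|W_i|}{2(n_i-n_{i-1}+1)}\,D_{i-1}.
\end{equation}
The algorithm stops as soon as some chain has \(D_j<1/k\). It takes the first such chain and the first \(w\in W_j\), and outputs \(\phi_j(w')\). The estimator \(f_b\) feeds it the substrings of the sample as they appear.

Suppose \(V\subseteq L\) and \(p\leq b\). Lemma~\ref{lem-cross} and induction give \(\osc\phi_i\leq D_i\). The \(P\)-mean of \(\phi_j\) is \(P(x)\), and \(w'\in L_{n_j}\). Therefore
\[
|P(x)-\phi_j(w')|\leq D_j<1/k,
\]
which proves (i).

Under the hypotheses of (ii), fix \(\theta<1\) such that \(2\theta\) exceeds the left side of (\ref{gap}). By (\ref{gap}) and unique ergodicity, we can choose \(n_1<n_2<\cdots\) in turn so that
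\[
\frac{b(n_i+1)-p(n_i+1)}{2(n_i-n_{i-1}+1)}\leq\theta,\qquad\osc\phi_i\leq\theta^i.
\]
Take \(j\geq1\) with \((j+1)\theta^j<1/k\). If the input enumerates exactly \(L\), then at some time \(W_i=L_{n_i+1}\) for all \(1\leq i\leq j\). Then \(D_i\leq\theta^i+\theta D_{i-1}\), so \(D_j\leq(j+1)\theta^j\), and the algorithm has stopped by that time. The set of substrings of almost every sample is exactly \(L\). This proves (ii).\hfill\(\blacksquare\)

\subsection{Proof of Theorem \ref{th-pos}}
(i) Take \(c'\in(c(P),2)\) and an integer \(K\geq2\) with \(\theta:=c'K/(2(K-1))<1\). There is \(m_0\) such that \(p(Km+1)\leq c'(Km+1)\) for \(m\geq m_0\). For these \(m\) and any \(\phi\) on \(\{0,1\}^m\), (\ref{cross}) with \(W=\emptyset\) gives
\[
\osc A_{Km}\phi\leq\theta\osc\phi .
\]
Let \(m=m_0|x|\). Let \(\phi_0\) indicate that a string of length \(m\) begins with \(x\), and put \(\phi_j:=A_{K^jm}\phi_{j-1}\). All values of \(\phi_j\) on \(L_{K^jm}\) are within \(\theta^j\) of \(P(x)\).

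Moreover, \(\phi_j\) is a convex combination of the indicators that \(x\) occurs at given places in a window of length \(K^jm\). So its average over the first \(n\) windows of \(\omega\) is within \(K^jm/n\) of \(\fr(x|\omega_1^n)\). For \(\omega\in\Omega_P\) we obtain
\[
|P(x)-\fr(x|\omega_1^n)|\leq\theta^j+K^jm/n.
\]
For \(n\geq m\), the choice \(j=\lfloor\frac12\log_K(n/m)\rfloor\) gives the stated bound. For \(n<m\), the bound holds once \(C\geq m_0^\gamma\). We may take \(C\) and \(\gamma\) rational, which yields a computable rate.

(iii) Take a rational \(c'\) with \(c(P)<c'<c(P)+2\). Take an integer \(C\) such that \(b(n):=\lfloor c'n\rfloor+C\geq p(n)\) for all \(n\). Then \(b\) is computable, and the left side of (\ref{gap}) equals \(c'-c(P)<2\). Apply Theorem~\ref{th-est}.

(ii) This follows from (iii) and Lemma~\ref{lem-ue}.\hfill\(\blacksquare\)

\subsection{Proof of Corollary \ref{cor}}
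Necessity is Theorem~\ref{th-neg}~(iii). Conversely, let \(\liminf g(n)/n<\infty\) and \(p\leq Cg\) with \(C\in\Nb\). Then \(a:=\liminf(Cg(n)-p(n))/n\) is finite. Choose an integer \(j\in(a-2,a)\), and then an integer \(C'\) such that
\[
b(n):=Cg(n)-jn+C'\geq p(n)\quad\text{for all }n.
\]
This \(b\) satisfies (\ref{gap}), and there are only countably many functions of this form.\hfill\(\blacksquare\)

\section{Proof of Theorem \ref{th-neg}}
\subsection{Proof of (i)}
Let \(\xi\) be uniform on \([0,1)\), and let \(X_i=1\) if and only if \(\xi+i\alpha\in[0,1/2)\) modulo 1. Call this process \(P_\alpha\). The string \(X_1^n\) is constant on each of at most \(2n\) arcs, so \(p(n)\leq2n\). Each \(P_\alpha(x)\) is continuous in \(\alpha\).

Fix \(r\) satisfying the second line of (\ref{rate}). The set of \(\alpha\) such that
\[
P_\alpha\bigl(|1/2-\fr(1|X_1^n)|\geq1/k\bigr)>r(n,k,1)
\]
for some \(n,k\) is open. It contains every rational with odd denominator \(q\). Indeed, the samples then have period \(q\), so the left side equals 1 when \(k=2q\) and \(q\) divides \(n\). Thus the set is dense. By Baire's theorem, countably many such sets contain a common irrational \(\alpha\), and this \(P_\alpha\) is ergodic.\hfill\(\blacksquare\)

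\subsection{A category lemma}
In \cite{tak-b}, an estimator is defeated by waiting for its answer and then adding a little mass at a much longer time scale. The next lemma puts this idea in a form that applies within a prescribed family.

\begin{lemma}\label{lem-cat}
Let \(Z\) be a nonempty completely metrizable space. Let \((P_z)_{z\in Z}\) be processes such that each \(P_z(x)\) is continuous in \(z\). Suppose that for every \(z\), every neighborhood \(U\) of \(z\), and every \(\eta>0\), there are \(\delta\in(0,\eta)\), a probability measure \(R\neq P_z\), and points \(z^l\in U\) with
\begin{equation}\label{mix}
\lim_lP_{z^l}(x)=(1-\delta)P_z(x)+\delta R(x)\quad(x\in S).
\end{equation}
Then for every countable set \(F\) of estimators, some \(P_z\) is estimated by no \(f\in F\).
\end{lemma}
\begin{IEEEproof}
For \(f\in F\) and \(y\in S\), let
\[
B:=\{z\mid P_z(E(f,P_z)\cap\Delta(y))>\tfrac23P_z(y)\}.
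\]
If \(f\) estimates \(P_z\), the martingale convergence theorem shows that \(z\in B\) for some \(y\). By Baire's theorem, it suffices to show that each \(B\) is nowhere dense.

Suppose that \(B\) is dense in a nonempty open set \(U\). Take \(z\in B\cap U\) and write \(P=P_z\), so that \(P(y)>0\). Apply the hypothesis with \(\eta=P(y)/10\), and put \(Q=(1-\delta)P+\delta R\). Choose \(x,k\) with \(|Q(x)-P(x)|>2/k\).

Let \(G\) be the set of \(\omega\in\Delta(y)\) for which \(f(x,k,\omega_1^N)\) is defined and within \(1/k\) of \(P(x)\). It is a finite union of cylinders. Fix \(N\) so large that \(P(G)>\frac23P(y)\). Then \(Q(G)\geq0.6P(y)\) and \(Q(y)\leq1.1P(y)\), so \(Q(G)>Q(y)/2\). By (\ref{mix}), the open set of \(z'\in U\) with
\[
P_{z'}(G)>P_{z'}(y)/2,\qquad|P_{z'}(x)-P(x)|>2/k
\]
is nonempty. For these \(z'\), the set \(G\) is disjoint from \(E(f,P_{z'})\), so \(z'\notin B\). This contradicts density.
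\end{IEEEproof}

\subsection{Proof of (ii)}
For a positive vector \(\lambda=(\lambda_1,\ldots,\lambda_4)\), cut \([0,\sum\lambda_i)\) into consecutive intervals \(I_1,\ldots,I_4\) of these lengths. Let \(T_\lambda\) rearrange them by translations in the order \(I_4,I_2,I_1,I_3\). For integers \(s,t\geq2\), define a substitution \(\sigma\) by
\begin{align*}
\sigma(1)&=4\,2^{s-1}3^t,&\sigma(2)&=4\,2^s3^t,\\
\sigma(3)&=4\,1\,3^{t-1},&\sigma(4)&=4\,1\,3^t,
\end{align*}
where powers denote repetition. Let \(M\) be the matrix whose \((i,j)\) entry counts the letter \(i\) in \(\sigma(j)\). Finite sets of endpoints are ignored below.

\begin{lemma}[Keane \cite{keane}]\label{lem-keane}
Let \(\mu\) be positive and \(\lambda=M\mu\). After a reflection, the first return map of \(T_\lambda\) to \(I_4\) is \(T_\mu\). Its \(j\)th interval has itinerary \(\sigma(j)\) before it returns.
\end{lemma}
\begin{IEEEproof}
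We have
\begin{gather*}
\lambda_1=\mu_3+\mu_4,\qquad\lambda_2=(s-1)(\mu_1+\mu_2)+\mu_2,\\
\lambda_3=t\lambda_4-\mu_3,\qquad\lambda_4=\textstyle\sum_j\mu_j.
\end{gather*}
Cut \(I_4\), from left to right, into pieces \(J_4,J_3,J_2,J_1\), where \(J_j\) has length \(\mu_j\). One step takes \(J_4,J_3\) onto \(I_1\), and takes \(J_2,J_1\) to the left end of \(I_2\). On \(I_2\) the map adds \(\mu_1+\mu_2\), so \(J_2\) and \(J_1\) visit \(I_2\) exactly \(s\) and \(s-1\) times. On first entering \(I_3\), the pieces fill its initial segment of length \(\lambda_4\) in the order \(J_1,J_2,J_4,J_3\).

On \(I_3\) the map adds \(\lambda_4\). So \(J_3\) visits \(I_3\) exactly \(t-1\) times, and the others \(t\) times. The pieces return to \(I_4\) in the order \(J_3,J_1,J_2,J_4\). Reading the initial and final orders from right to left gives \(T_\mu\).
\end{IEEEproof}

\emph{The parameter space.} A sequence \(z=(s_k,t_k)_{k\geq1}\) of pairs of integers \(\geq2\) gives substitutions \(\sigma_k\) and matrices \(M_k\). Put \(w_0(j)=j\), \(w_k(j)=\sigma_1\circ\cdots\circ\sigma_k(j)\), \(u_k=w_k(2)\), and \(v_k=w_k(3)\). Then
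\begin{equation}\label{words}
\begin{aligned}
u_k&=w_{k-1}(4)\,u_{k-1}^{s_k}\,v_{k-1}^{t_k},\\
v_k&=w_{k-1}(4)\,w_{k-1}(1)\,v_{k-1}^{t_k-1}.
\end{aligned}
\end{equation}
Define
\[
\alpha_k:=1-\frac{s_k|u_{k-1}|}{|u_k|},\qquad
\beta_k:=1-\frac{(t_k-1)|v_{k-1}|}{|v_k|},
\]
and \(\rho_k:=\sum_{i>k}\alpha_i\). Given the earlier parameters, we can make \(\beta_k\) arbitrarily small by taking \(t_k\) large. We can then make \(\alpha_k\) arbitrarily small by taking \(s_k\) large.

On the sequences with \(\sum(\alpha_k+\beta_k)<\infty\), use the metric
\[
2^{-\min\{k\mid z_k\neq z'_k\}}+\sum_k\bigl(|\alpha_k-\alpha'_k|+|\beta_k-\beta'_k|\bigr).
\]
It is complete, because \(\ell^1\) is complete and \(\alpha_k,\beta_k\) depend only on \(z_1,\ldots,z_k\). Let \(Z\) be the nonempty open subset where \(\sum(\alpha_k+\beta_k)<1/4\).

\emph{The processes.} Fix \(z\in Z\), and let \(e_2\) be the second unit vector. The \(j\)th entry of \(M_{k+1}\cdots M_le_2\) counts the blocks \(w_k(j)\) in the decomposition of \(u_l\). Take a subsequence of \(l\) along which \(M_{k+1}\cdots M_le_2/|u_l|\) converges for every \(k\), say to \(\lambda^k\). Then \(\lambda^{k-1}=M_k\lambda^k\), and
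\[
\sum_j\lambda^k_j|w_k(j)|=1,\qquad\lambda^k_2|u_k|\geq1-\rho_k.
\]
Any product of three consecutive matrices is positive, so every \(\lambda^k\) is positive.

Let \(T=T_{\lambda^0}\). By Lemma~\ref{lem-keane} and induction, for each \(k\) the interval \([0,1)\) splits into four columns of intervals. The \(j\)th has width \(\lambda^k_j\) and itinerary \(w_k(j)\). The second has measure at least \(1-\rho_k\to1\), and its width tends to 0. An invariant set has the same density in all levels of a column. If its measure were strictly between 0 and 1, Lebesgue's density theorem would give, for large \(k\), levels of the second column with densities above and below \(1/2\). Hence \(T\) is ergodic.

Let \(P_z\) be the process that records the visits of \(T\) to \(I_2\). Let \(\pi\) replace the letter 2 by 1 and the other letters by 0. Counting levels of the second column gives
\begin{equation}\label{approx}
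|P_z(x)-\fr(x|\pi u_k)|\leq\rho_k+|x|/|u_k|.
\end{equation}
So \(P_z(x)\) does not depend on the subsequence and is continuous in \(z\).

The preimages under \(T^i\), \(0\leq i<n\), of the three cut points divide \([0,1)\) into at most \(3n+1\) intervals. The itinerary of length \(n\) is constant on each, so \(p(n)\leq3n+1\). By (\ref{approx}), each \(x\in L\) occurs in some \(\pi u_k\), and hence in every \(\pi w_{k+3}(j)\). It therefore occurs with bounded gaps, and \(P_z\) is minimal. Finally, (\ref{words}) gives
\begin{equation}\label{apart}
P_z(1)>3/4,\qquad\fr(1|\pi v_k)<1/4\quad\text{for all }k.
\end{equation}

\emph{The perturbation.} Given \(z,U,\eta\), take \(\delta<\min(\eta,1/4)\) so small that the ball of radius \(2\delta\) about \(z\), in the complete space above, lies in \(U\). Let \(z^l\) agree with \(z\) up to index \(l\). Choose \(t_{l+1}\) large and put
\[
s_{l+1}=\left\lceil\frac{(1-\delta)\,t_{l+1}|v_l|}{\delta|u_l|}\right\rceil .
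\]
If \(t_{l+1}\) is large enough, then \(\beta_{l+1}\), \(|\alpha_{l+1}-\delta|\), and \(|w_l(4)|/|u_{l+1}|\) are all below \(1/l\) for \(z^l\). Choose the later parameters so that \(\sum_{k>l+1}(\alpha_k+\beta_k)<1/l\). The distance from \(z^l\) to \(z\) is at most \(\delta+o(1)\), so \(z^l\in U\) for large \(l\).

Since \(|u_l|,|v_l|\to\infty\), (\ref{words}) and (\ref{approx}) give
\[
P_{z^l}(x)=(1-\delta)P_z(x)+\delta\fr(x|\pi v_l)+o(1).
\]
Along a subsequence, \(\fr(\cdot|\pi v_l)\) converges to a probability measure \(R\). By (\ref{apart}), \(R\neq P_z\). Lemma~\ref{lem-cat} now applies.\hfill\(\blacksquare\)

\subsection{Proof of (iii)}
\emph{The parameter space.} Consider the nonempty sets \(L\subseteq S\) that are closed under taking substrings, in which every string has a longer extension, and for which \(p(n)/g(n)\to0\). They form a complete space under the metric
\[
2^{-\min\{n\mid L_n\neq L'_n\}}+\sup_n|p(n)-p'(n)|/g(n).
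\]
Let \(Z\) be the subset where the following hold for all \(x\in S\) and \(j\in\Nb\).
\begin{itemize}
\item For some \(n\), \(p(n)>j\).
\item Either \(x\notin L\), or for some \(n\) every string in \(L_n\) contains \(x\).
\item For some \(n\), \(\osc A_n1_x<1/j\), where \(1_x\) is the indicator of \(x\).
\end{itemize}
These are countably many open conditions, so \(Z\) is completely metrizable. Its points correspond exactly to the nonperiodic, minimal, uniquely ergodic processes with \(p(n)=o(g(n))\). By the third condition, each \(P(x)\) is continuous on \(Z\). The space \(Z\) contains the Sturmian processes, for which \(p(n)=n+1\).

\emph{The perturbation.} Fix \(P\in Z\), \(\delta\in(0,1/2)\), a large \(m\), and \(a\in L_m\). Call \(u\in S\) a \emph{loop} if \(ua\in L\) and \(ua\) begins with \(a\). There are arbitrarily long loops, since \(a\) recurs. In an infinite concatenation of loops, each loop is followed by \(a\). So all substrings of length \(m\) of such a concatenation lie in \(L\).

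Fix a loop \(v\), and let \(u\) be a much longer loop. By minimality, \(u\) contains every string of \(L_m\). Also \(uv\neq vu\). Otherwise \(u\) would be a prefix of \(vvv\cdots\), whereas a minimal nonperiodic \(L\) contains only finitely many powers of \(v\). Put
\[
t=\left\lceil\frac{\delta|u|}{(1-\delta)|v|}\right\rceil,\qquad B_0=uv^t,\qquad B_1=uv^{t+1}.
\]
Substitute \(B_0\) and \(B_1\) for the symbols of a Sturmian sequence, and let \(L'\) be the set of substrings of the result. This subshift is a factor of a tower over the Sturmian system, so it is minimal and uniquely ergodic. Let \(P'\) be its measure.

The strings \(B_0,B_1\) do not commute. Two noncommuting strings define a substitution that is injective on infinite sequences \cite{ck}. The shifts of the Sturmian sequence thus have distinct images, and \(P'\) is nonperiodic.

We now bound \(p'\). For \(n\leq m\) we have \(L'_n=L_n\). Put \(N=\min(|u|,t|v|)\), so that \(N\geq\delta|u|\). If \(n\leq N\), a string of \(L'_n\setminus L_n\) must cross a junction. It is determined by the position of that junction and by one of three contexts: \(u\) followed by \(v^t\), \(v^t\) followed by \(u\), or the interior of a power of \(v\). Hence
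\[
p'(n)\leq p(n)+3n\qquad(n\leq N).
\]
Any string of \(L'_n\) is determined by its starting place in a block and by a Sturmian string of length \(\lceil n/|B_0|\rceil+1\). Since \(|B_1|\leq2|B_0|\) and \(|B_1|\leq5|u|\), for \(n>N\) we get
\[
p'(n)\leq|B_1|\Bigl(\frac n{|B_0|}+3\Bigr)\leq\Bigl(2+\frac{15}\delta\Bigr)n.
\]
So \(P'\in Z\), and its distance from \(P\) is at most
\[
2^{-m}+\sup_{n>m}\frac{p(n)+3n}{g(n)}+\sup_{n>N}\frac{(2+15/\delta)n}{g(n)}.
\]
For large \(m\) and all sufficiently long \(u\), this puts \(P'\) in any given neighborhood of \(P\).

Keep \(m,v,\delta\) fixed and let \(|u|\to\infty\). By unique ergodicity, \(\fr(x|u)\to P(x)\). Therefore \(P'(x)\to(1-\delta)P(x)+\delta R(x)\), where \(R\) is the periodic process of \(vvv\cdots\). As \(R\neq P\), Lemma~\ref{lem-cat} applies.\hfill\(\blacksquare\)

\section{Proof of Theorem \ref{th-noise}}
For \(0\leq e<1/2\), the map \(R\mapsto R^e\) is linear and invertible on signed measures on \(\{0,1\}^m\), and it preserves total mass. So the hypothesis of Lemma~\ref{lem-cat} passes from \((P_z)\) to \((P_z^\epsilon)\). This proves (ii).

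For (i), take \(b\) as in the proof of Theorem~\ref{th-pos}~(iii), and fix a rational \(\epsilon_0\in(\epsilon,1/2)\). The algorithm of Section~\ref{sec-est} computes \(P\) from any enumeration of \(L\). It is therefore enough to compute \(\epsilon\) and to enumerate \(L\) from the noisy sample \(Y\), on an event of positive probability.

For \(|x|=m\) and \(e\in[0,\epsilon_0]\), put
\[
G_N(x,e):=\sum_{i=0}^{N-1}\prod_{j=1}^m\bigl(1_{\{Y_{i+j}=x_j\}}-e\bigr).
\]
Condition on the clean sample \(X\) and let \(e=\epsilon\). The \(i\)th term has mean \((1-2\epsilon)^m\) if \(X_{i+1}^{i+m}=x\), and mean 0 otherwise. The terms lie in \([-1,1]\), and those in one residue class modulo \(m\) are independent.

Put \(\tau=\tau(N,m):=\lceil Cm^2N^{2/3}\rceil\). By Hoeffding's inequality in each class, \(G_N(x,\epsilon)\) differs from its conditional mean by more than \(\tau\) with probability at most
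\[
2m\exp(-C^2m^2N^{1/3}/2).
\]
Fix an integer \(C\) such that the sum of these bounds over all \(x\) and \(N\) is below \(1/2\). We work on the event that no such deviation occurs, that \(X\in\Omega_P\), and that the frequencies in \(X\) and \(Y\) converge to \(P\) and \(P^\epsilon\). It has probability above \(1/2\). On it, \(G_N(x,\epsilon)\geq-\tau\) for all \(x,N\), and
\begin{equation}\label{detect}
x\in L\iff G_N(x,\epsilon)>\tau\text{ for some }N.
\end{equation}

Say that \(e\) is \emph{rejected} if one of the following holds.
\begin{itemize}
\item \(G_N(x,e)<-\tau\) for some \(x\) and \(N\).
\item For some \(m\) and \(N\), more than \(b(m)\) strings \(x\) of length \(m\) have \(G_N(x,e)>\tau\).
\end{itemize}
The true value \(\epsilon\) is not rejected. We show that every other \(e\in[0,\epsilon_0]\) is.

Fix \(m\) with \(b(m)<2^m\). Let \(R\) be the signed measure on \(\{0,1\}^m\) with \(R^e=P^\epsilon\) there. Then
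\[
G_N(x,e)/N\to(1-2e)^mR(x).
\]
If \(e<\epsilon\), then \(R=P^{e'}\) with \(e'=(\epsilon-e)/(1-2e)\in(0,1/2)\). All \(2^m\) limits are positive, so \(e\) is rejected. If \(e>\epsilon\), then \(P=R^{e'}\) with \(e'=(e-\epsilon)/(1-2\epsilon)\in(0,1/2)\). A nonnegative \(R\) would give \(p(m)=2^m\). So some limit is negative, and \(e\) is again rejected.

Rejection is defined by strict inequalities between polynomials in \(e\) with integer coefficients. Hence from \(Y\) we can enumerate relatively open rational intervals whose union is \([0,\epsilon_0]\setminus\{\epsilon\}\). By compactness, the diameter of the part not yet covered tends to 0. This computes \(\epsilon\) with any prescribed accuracy. Then (\ref{detect}) gives an enumeration of \(L\). We obtain \(P\), and with it \(P^\epsilon\).\hfill\(\blacksquare\)

\end{document}
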